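**Letter**

Claude

*Autonomous unpublished manuscript*

# Multi-Timescale Seeking of Exact Critical Points of Gaussian Polynomial Games in Quasi-Polynomial Time

Dear Editor,

This letter asks how long it takes to reach an exact critical point of a typical nonconvex game. We study $N$ players with scalar actions. Their marginal costs are independent Gaussian (Kostlan) polynomials of a common degree $d\ge2$, plus an optional linear term of size $O(\sqrt{\log N})$. A randomized multi-timescale sequential quadratic programming (SQP) method is proven to find an exact critical point in $N^{O(\log N)}$ rounds, with probability tending to one. If the players share one Gaussian polynomial inequality constraint, $N^{O(1)}$ rounds suffice.

Huang, Liu, Kou, and Gui [1] combined SQP with the consensus approach of [2] to seek generalized Nash equilibria (GNEs) of nonconvex games. Their goal is convergence to a critical point without convexity or monotonicity. As Remark 1 shows, timescale separation alone does not achieve this. Other results assume a structural inequality [3], or give convergence without an efficient time bound [4]. Worst-case fixed-point problems need exponentially many evaluations [5], so it is natural to consider random games. The equilibria of Gaussian systems have been counted [6], [7], but counting does not locate one.

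Every square polynomial system is the first-order system of a game with scalar actions. The question therefore contains the real version of Smale's 17th problem [8]. The complex version was solved in [9], [10]. Over the reals, Montanari and Subag analyzed the search for near-solutions [11]. They also found exact solutions in time polynomial in the input size when there are of order $\sqrt{N\log N}$ more unknowns than equations, and for square systems when the maximal degree exceeds about $N^2$ [12]. To our knowledge these are the best previous guarantees. They allow unequal degrees, which we do not treat.

For the Gaussian model above, our contributions are as follows.

1) We reduce the number of spare unknowns to $O(\log N)$, and solve such systems with $O(\log N)$ Jacobian evaluations.
2) We solve square systems, and hence unconstrained games, with $N^{O(\log N)}$ evaluations. The running time is polynomial in the input size whenever $d\ge\log N$.
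3) We find an exact critical point of the game with a shared constraint in polynomial time, for every $d\ge2$.
4) If the linear term is a sufficiently large multiple of $\sqrt{\log N}$, the points found are strict local equilibria.

Orthogonal steps through a random landscape were introduced by Subag [13] and used in [11], [12]. Our conditioning argument is of the type used by Bolthausen [14], and regularized steps with a tangential component are classical [15]. The new ingredient is a cascade of timescales. At each scale, many short steps refresh the Jacobian while barely changing the residual. This lets the next SQP step remove the error that the previous one could not.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, and $\Pi_U$ is the orthogonal projection onto $U$. For a matrix $Y$ with $n$ rows and at least $n$ columns, $\sigma_{\min}(Y)$ is its $n$-th singular value. For $\eta>0$, let
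$$R(Y)=(YY^T+\eta^2I)^{-1},\qquad P(Y)=\eta^2(Y^TY+\eta^2I)^{-1}.$$
A standard Gaussian array has independent $\mathcal N(0,1)$ entries. Positive constants $c,C$ may depend on the constant $B$ below, but not on $N$ or $d$. Absolute constants do not depend on $B$ either. Throughout, $N$ is sufficiently large. "With high probability" means with probability $1-O(N^{-c})$, uniformly in $d$.

**Graph theory fundamentals:** The players communicate over an undirected graph $\mathcal G$ and share a random seed. In one *round*, each player evaluates its marginal cost, the constraint, and their gradients at a common point. These data are relayed to all players, who then perform the same $O(N^3)$ operations. On a connected graph, relaying takes at most $N-1$ exchanges between neighbors. We use exact real arithmetic, with square roots and Gaussian samples.

**Problem statement:** Player $i$ chooses $x_i\in\mathbb R$ to solve
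$$\min_{x_i}\ f_i(x_i,x_{-i})\quad\text{s.t.}\quad g(x)\le0. \tag{1}$$
The *unconstrained game* is (1) with the constraint removed. Write $F_i=\partial_if_i$ and $F=(F_1,\dots,F_N)^T$.

*Assumption 1:* $F_i(x)=\omega x_i+\Phi_i(x)$ and $g=\Phi_0$, where $0\le\omega\le B\sqrt{\log N}$ for a fixed $B$, and
$$\Phi_i(x)=\sum_{p=0}^d\binom dp^{1/2}d^{-p/2}\sum_{j_1,\dots,j_p}W^{(p)}_{ij_1\cdots j_p}x_{j_1}\cdots x_{j_p}. \tag{2}$$
Here $d\ge2$, and the arrays $W^{(p)}$ are independent and standard Gaussian.

*Assumption 2:* $\mathcal G$ is connected.

The covariance of $\Phi_i$ is $(1+x^Ty/d)^d$. Up to a rescaling of $x$, this is the Kostlan–Shub–Smale ensemble [7]. In any orthonormal basis, its monomials have independent coefficients. The games are far from monotone, because the symmetric part of $DF(0)$ has eigenvalues of order $-\sqrt N$.

*Definition 1:* A point $x$ is a critical point of (1) if $g(x)\le0$ and there are multipliers $\lambda_i\ge0$ with
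$$F_i(x)+\lambda_i\partial_ig(x)=0,\qquad\lambda_ig(x)=0\quad\text{for all } i.$$
In the unconstrained game the condition is $F(x)=0$. A *strict local equilibrium* is a feasible point at which each $x_i$ is a strict local minimizer of player $i$'s problem.

*Definition 2:* An algorithm *finds* a zero $x^*$ of a system $H$ if Newton's iteration $x\leftarrow x-DH(x)^\dagger H(x)$, started at its output, is within $4^{-2^l}$ of $x^*$ after $l$ steps, for every $l$. For a critical point, $H$ consists of the active equations.

*Remark 1:* The convergence assertion of [1, Theorem 2] needs further hypotheses. Take $f_1=f_2=(x_1^2+x_2^2)/2+2x_1x_2$ without constraints. The system of [1] is then linear. It has a mode $e^{st}$, $s>0$, whenever $\det[\epsilon_1s(\epsilon_2sI+M)+J(s)]=0$, where $J(s)$ is bounded and $J(0)=DF$. The determinant is $-3$ at $s=0$ and positive for large $s$. Hence there is a growing mode for every choice of timescales.

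**Main results:** We use two standard facts. First, let $0\preceq P\preceq I$, let $b$ be a fixed vector, and let $\xi$ be standard Gaussian. By [16, Lemma 1] and Anderson's inequality [17], for every $k>0$,
$$\Pr\{(b+\xi)^TP(b+\xi)\le\tfrac12\operatorname{tr}P\}\le e^{-\operatorname{tr}P/16},\qquad \Pr\{\xi^TP\xi\ge2\operatorname{tr}P+3k\}\le e^{-k}. \tag{3}$$
Second, a net argument bounds the norm of $W^{(p)}$, as a multilinear form, by $C(p+1)\sqrt N$ except with probability $e^{-(p+1)N}$. The weights in (2) are at most $1/\sqrt{p!}$. Thus, for any fixed radius $\varrho$, with probability $1-O(e^{-N})$,
$$\|D\Phi(x)\|+\|D^2\Phi(x)\|\le C_\varrho\sqrt N\quad\text{whenever }\|x\|\le\varrho. \tag{4}$$

*Lemma 1:* Suppose that $\|D^2H\|\le N$ on the unit ball around $x$, and that
$$\sigma:=\min\{1,\sigma_{\min}(DH(x))\}>0,\qquad\|H(x)\|\le\sigma^2/(8N). \tag{5}$$
Then Newton's iteration from $x$ converges to a zero $x^*$ at the rate in Definition 2. Moreover, $\|x^*-x\|\le3\|H(x)\|/\sigma$ and $\sigma_{\min}(DH(x^*))\ge\sigma/2$.

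*Proof:* Within distance $\sigma/(2N)$ of $x$ we have $\sigma_{\min}(DH)\ge\sigma/2$. There a step has length at most $2\|H\|/\sigma$. By Taylor's formula, it replaces $e=2N\|H\|/\sigma^2$ by a number at most $e^2$. Initially $e\le1/4$, so the total length is at most $8\|H(x)\|/(3\sigma)\le\sigma/(3N)$. The iterates stay in the ball, and the claims follow. ■

We first treat a slightly underdetermined system. Let $k=\lceil C_B\log N\rceil$, where $C_B$ is a sufficiently large constant, and put $n=N-2k-1$. Let
$$H(x)=Ax+\Phi(x)\in\mathbb R^n,\qquad\|A\|\le\omega, \tag{6}$$
where $A$ is deterministic and $\Phi$ consists of $n$ polynomials (2).

Reserve a $k$-dimensional subspace $Z\subset\mathbb R^N$, independently of $\Phi$. The state of the method is a point $x$ and a subspace $E$ orthogonal to both $x$ and $Z$. Define the normalized residual and Jacobian by
$$\theta=(1+\|x\|^2/d)^{1/2},\qquad r=\theta^{-d}H(x),\qquad J=\theta^{1-d}DH(x)|_E.$$
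A *step* $z\in E$, of length $\|z\|$, replaces $x$ by $x+\theta z$ and $E$ by $E\cap z^\perp$. The SQP subproblem is
$$\min_{z\in E,\ \zeta\in\mathbb R^n}\ \|z\|^2+\|\zeta\|^2\quad\text{s.t.}\quad r+Jz=\eta\zeta. \tag{7}$$
Its value is $r^TR(J)r$, and its optimal $z$ is orthogonal to $\ker J$. The scales are
$$\Lambda=2500,\quad\eta_j=\frac{2^{-j}\sqrt n}{\Lambda},\quad m_j=k+\eta_j\sqrt n,\quad t_j^2=\frac{\Lambda\eta_j^2}{m_j},\quad h_j=\frac{t_j}{\Lambda}. \tag{8}$$

One *run* has three stages. Every unspecified direction is drawn uniformly from the permitted subspace.

1. **Start.** Let $x=u$ be a uniform unit vector in $Z^\perp$. Let $E=E_0:=(Z+\mathbb Ru)^\perp$, which has dimension $n+k$. Take $K_0$ steps of length $h_0^2$, each in the current $\ker J$. Here $K_0$ is the least integer with $(1+h_0^4)^{-K_0}\le h_0^4$. Let $w$ be a fixed unit vector in $\mathbb R^n$.
2. **Cascade.** For $j=0,\dots,L$, where $L=\lceil3\log_2N\rceil$, apply two layers.
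   - *Fast layer.* Record $b=J^Tw$. Take $\Lambda^4$ steps of length $t_j/\Lambda^2$. Each satisfies $b^Tz=0$ and $(I-ww^T)Jz=0$ for the current $J$.
   - *Slow layer.* Solve (7) with $\eta=\eta_j$, and abandon the run if the value exceeds $h_j^2$. Otherwise, add to $z$ a vector in $\ker J$ so that its length becomes $h_j$, and take this step. If $\zeta\neq0$, set $w=\zeta/\|\zeta\|$.
3. **Finish.** If (5) holds, take $\lceil\log_2N\rceil$ Newton steps in all $N$ variables. Otherwise abandon the run.

From (8) we have $t_0^2\ge1/2$, $t_j^2\le2^{-j}$, and $t_{j-1}\le2t_j$. Stages 1 and 2 therefore take $Q=O(\log N)$ steps, with an absolute implied constant. We choose $C_B$ large enough that $k\ge\max\{4Q,\omega^2\}$.

A step of length $h$ multiplies $\theta^{2d}$ by at most $e^{h^2}$, and the squared lengths have a bounded sum. Hence $\theta^d$, and with it $\|x\|$, is bounded by an absolute constant. Fix an absolute $\varrho$ such that $\|x\|\le\varrho-3$ in stages 1 and 2.

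*Lemma 2:* Consider a step $z$ of length $h\le1$ in stage 1 or 2, and put $a=(1+h^2/d)^{-1/2}$. The new residual and Jacobian are
$$r^+=a^d(r+Jz)+\rho\xi,\qquad J^+=\big(a^{d-1}J+\sqrt{1-a^{2d-2}}\,G\big)\big|_{E\cap z^\perp}. \tag{9}$$
Here $\rho\le h^2$ depends only on $h$ and $d$. The arrays $\xi$ and $G$ are standard Gaussian, independent of each other and of the past.

*Proof:* Write $Z^\perp=V\oplus E$, so that $x\in V$. Reveal all monomials of $\Phi|_{Z^\perp}$ that have degree at most one in the coordinates of $E$. They determine $r$ and $J$. We claim inductively that the remaining monomials retain their original law, conditionally on the past.

That law is invariant under rotations of $E$, so $e=z/h$ may be taken as a basis vector. The step reveals two new groups of monomials:

- those of degree at least two in $e$ and degree zero in $E\cap z^\perp$;
- those of degree at least one in $e$ and degree one in $E\cap z^\perp$.

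The two groups and the unrevealed remainder are independent. This proves the inductive claim.

The first group gives $H(x+\theta z)-H(x)-\theta DH(x)z$. Its entries are independent, with variance
$$\theta^{2d}\big[(1+h^2/d)^d-1-h^2\big]\le\theta^{2d}h^4.$$
The second group gives the increment of $DH$ on $E\cap z^\perp$. Its entries are independent, with variance $\theta^{2d-2}[(1+h^2/d)^{d-1}-1]$. Since $\theta^+=\theta/a$, normalization gives (9). ■

Extend each $G$ to $E_0$ using independent entries. We may then regard a run as driven by an independent sequence of pairs $(\xi,G)$ and by its own random choices. The step lengths are deterministic. Hence, at each fixed step,
$$J=\tilde J|_E,$$
where $\tilde J$ is an $n\times(n+k)$ standard Gaussian matrix plus a fixed matrix of norm at most $\omega$. The subspace $E$ may depend on $\tilde J$, but its codimension in $E_0$ is at most $k/4$.

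*Lemma 3:* Fix a step and $0<\eta\le\sqrt n$, and let $m=k+\eta\sqrt n$. Except with probability $4ne^{-k/16}$,
$$m/8\le\operatorname{tr}P(J)\le2m, \tag{10}$$
and at most $k/4$ of the $n$ singular values of $J$ are below $n^{-1/2}$.

*Proof:* For any matrix $Y$ and unit vector $w$, the Schur complement formula gives
$$\frac1{w^TR(Y)w}=\eta^2+w^TY\,P(Y_w)\,Y^Tw,\qquad Y_w=(I-ww^T)Y. \tag{11}$$
Interlacing gives $\operatorname{tr}P(Y)\le\operatorname{tr}P(Y_w)\le\operatorname{tr}P(Y)+1$.

Let $M=\operatorname{tr}P(\tilde J)=k+\eta^2\operatorname{tr}R(\tilde J)$. Apply (11) to $\tilde J$ and each coordinate vector $w$. The row $w^T\tilde J$ is independent of $\tilde J_w$. By (3) and $\omega^2\le k\le M$, the last term of (11) lies between $M/2$ and $13M$. Summing over the rows gives
$$\frac{n\eta^2}{\eta^2+13M}\le M-k\le\frac{2n\eta^2}{M}. \tag{12}$$
Thus $\max\{k,\eta\sqrt n/5\}\le M\le k+\sqrt{2n}\,\eta$. Interlacing also gives $M-k/4\le\operatorname{tr}P(J)\le M$, which proves (10).

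Now use (12) with $\eta=n^{-1/2}$. It gives $\eta^2\operatorname{tr}R(\tilde J)\le2/k<1/2$, so $\sigma_{\min}(\tilde J)>n^{-1/2}$. The last claim follows by interlacing. ■

Call a run *successful* if it finds a zero $x^*$ of $H$ with
$$\|x^*\|\le\varrho-2,\qquad u^Tx^*\ge\tfrac12,\qquad\sigma_{\min}(DH(x^*))\ge N^{-2}.$$

*Theorem 1:* For system (6), with $n=N-2k-1$ and any $d\ge2$, a run uses $O(\log N)$ rounds and is successful with probability at least $1-1/N$.

*Proof:* We show inductively that the value of (7) is at most $h_j^2$ at level $j$. We omit the subscript $j$.

*The residual entering a level.* Suppose that level $j-1$ was completed. By (9), at the beginning of level $j$,
$$r=s+\rho\xi,\qquad s\in\mathbb Rw,\qquad\|s\|\le\eta_{j-1}h_{j-1}\le4\eta h,\qquad\rho\le4h^2. \tag{13}$$
The vector $\xi$ is the noise of the last step. It is independent of $s,w,J,E$.

For $j=0$, start from $r=\theta^{-d}Au+\xi$. The steps of stage 1 do not depend on $r$. Each changes the noise variance $v$ to at most $v/(1+h_0^4)+h_0^8$, so the final variance is at most $3h_0^4$. Thus (13) holds with $s=0$, apart from an extra vector of norm at most $\omega$. That vector adds at most $\omega/\eta_0=o(h_0)$ to $(r^TR(J)r)^{1/2}$.

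*The effect of the fast layer.* Its steps do not use the noise vectors, and they satisfy $Jz\in\mathbb Rw$. At its end, therefore,
$$r=\alpha s+\beta w+\rho'\xi',\qquad0\le\alpha\le1,\qquad\rho'^2\le16h^4+\Lambda^4(t/\Lambda^2)^4=17h^4. \tag{14}$$
Here $\xi'$ is standard Gaussian and independent of the final $J$. The number $\beta$ is a combination of the terms $w^TJz$, with deterministic coefficients in $[0,1]$.

Condition on the state entering the layer, on the random choices, and on the matrices $(I-ww^T)G$ of the layer. This fixes all of its steps, the final $E$, and the final $J_w$. The rows $w^TG$ remain standard Gaussian. Their accumulated variance per entry of $J^Tw$ is
$$\tau^2=1-\Big(1+\frac{t^2}{\Lambda^4d}\Big)^{-(d-1)\Lambda^4}\in[t^2/3,\ t^2].$$

Because $b^Tz=0$, each term $w^TJz$ is centered Gaussian, with standard deviation at most $t^2/\Lambda^2$. Hence $\beta$ is centered Gaussian with standard deviation at most $\Lambda^2t^2$. Since $\eta h=t^2\sqrt m/\Lambda^{3/2}$, we have $|\beta|\le\eta h$ except with probability $2e^{-k/(2\Lambda^7)}$.

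Under the same conditioning, the final $J^Tw$ is a fixed vector plus $\tau$ times a standard Gaussian vector in $E$. Also, $\operatorname{tr}P(J_w)\ge\operatorname{tr}P(J)\ge3k/4$. By (3), (10), and (11),
$$w^TR(J)w\le\frac{2}{\tau^2\operatorname{tr}P(J)}\le\frac{48}{t^2m}=\frac{48}{\Lambda\eta^2}. \tag{15}$$

*The slow layer.* We have $\eta^2\operatorname{tr}R(J)\le\operatorname{tr}P(J)\le2m$. Conditioning on $J$ and using (3) gives $\xi'^TR(J)\xi'\le7m/\eta^2$. Together with (13)–(15), this yields
$$(r^TR(J)r)^{1/2}\le5\eta h\,\frac{\sqrt{48}}{\sqrt\Lambda\,\eta}+\sqrt{17}\,h^2\,\frac{\sqrt{7m}}{\eta}\le\frac{46h}{\sqrt\Lambda}=0.92\,h.$$
This closes the induction, including the extra term at $j=0$.

After level $L$, (9) gives, except with probability $e^{-cN}$,
$$\|H(x)\|\le\theta^d(\eta_Lh_L+2\sqrt n\,h_L^2)\le N^{-4}.$$

*The reserved variables.* Stages 1 and 2 use only $\Phi|_{Z^\perp}$. Conditionally on them, $Y=\theta^{1-d}DH(x)|_Z$ is an $n\times k$ standard Gaussian matrix plus a fixed matrix of norm at most $\omega$.

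Let $U$ be spanned by the left singular vectors of $J$ with singular values below $n^{-1/2}$. By Lemma 3, $\dim U\le k/4$. Write the rows of $\Pi_UY$ in an orthonormal basis of $U$. By (3), each has squared distance at least $3k/8$ from the span of the others. The reciprocals of these squared distances sum to the squared Frobenius norm of the pseudoinverse. Hence $\|Y^Tv\|\ge\|v\|$ for $v\in U$.

For a unit vector $v=v_1+v_2\in U\oplus U^\perp$, using $\|Y\|\le C\sqrt N$, we obtain
$$\|J^Tv\|\ge n^{-1/2}\|v_2\|,\qquad\|Y^Tv\|\ge\|v_1\|-C\sqrt N\|v_2\|.$$
It follows that $\sigma_{\min}(DH(x))\ge c/N$. By (4) and Lemma 1, stage 3 finds a zero within $O(N^{-3})$ of $x$. Since $u^Tx=1$, the run is successful.

The total exceptional probability is $O(N\log N)\,e^{-k/(2\Lambda^7)}+O(e^{-cN})$. This is at most $1/N$ for large $C_B$. ■

A game has $O(\log N)$ further conditions, which a run does not use. We meet them by repeating runs. The outputs of different runs may be strongly correlated, and the next lemma overcomes this with an exponential tilt. Tilting to reduce correlations is in the spirit of Eldan's decompositions [18].

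*Lemma 4:* Fix $H$. Let $\mu$ be the law of $x^*$, conditioned on an event that has probability at least $1/2$ and implies success. Let $\Psi$ consist of $\ell\le2k+2$ further independent polynomials (2). Let $A_x\subset\mathbb R^\ell$ be a measurable family of sets, not depending on $\Psi$. Assume that each has volume $v\in[e^{-\sqrt N},1]$ and lies within distance $C\sqrt{\log N}$ of the origin.

Then there is a probability measure $\nu\le(N/v)^{C_*}\mu$, not depending on $\Psi$, such that with high probability
$$\nu\{x:\Psi(x)\in A_x\}\ge vN^{-C_*}.$$
The constant $C_*$ does not depend on $v$.

*Proof:* Write $\Psi(x)=\Gamma\phi(x)$, where $\Gamma$ is standard Gaussian and $\phi(x)$ lists the weighted monomials in (2). On the support of $\mu$ we have $\|\phi\|\le C$. The degree-one block of $\phi(x)$ is $x$.

*The tilt.* Let $T=C_2\log(N/v)$, with $C_2$ chosen below. Let $a$ maximize
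$$\log\int e^{Ta^T\phi}\,d\mu-T\|a\|^2/2,$$
and let $d\nu\propto e^{Ta^T\phi}d\mu$. Stationarity gives $a=\mathbb E_\nu\phi$, so $\nu\le e^{CT}\mu$. Comparing the values at $a$ and $a+y/T$ gives
$$\mathbb E_\nu e^{y^T(\phi-a)}\le e^{\|y\|^2/(2T)}\quad\text{for all }y.$$

Let $U$ be spanned by $a$ and the top $\lfloor\sqrt N\rfloor$ eigenvectors of $\mathbb E_\nu\phi\phi^T$. Put $\psi=\Pi_{U^\perp}\phi$. The matrix $\mathbb E_\nu\psi\psi^T$ has trace at most $C$ and norm at most $C/\sqrt N$. For independent $x,x'\sim\nu$, the overlap $\chi=\psi(x)^T\psi(x')$ therefore satisfies
$$\mathbb E\chi^2\le C/\sqrt N,\qquad\mathbb Ee^{s\chi}\le e^{Cs^2/T}\quad(s\in\mathbb R). \tag{16}$$

*The remaining variance.* Let $\bar u$ have $u$ in the degree-one block and zeros elsewhere. Success implies
$$\tfrac12\le\bar u^T\phi(x^*)\le\|\psi(x^*)\|+C\|\Pi_U\bar u\|.$$
By concentration on the sphere, the last term exceeds $1/4$ with probability $O(e^{-cN})$. Thus $\nu\{\|\psi\|<1/4\}=O(e^{CT-cN})$.

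By (3) and Markov's inequality, with high probability over $\Gamma|_U$, the set
$$S=\{x:\|\psi(x)\|\ge1/4,\ \|\Gamma\Pi_U\phi(x)\|^2\le C\log N\}$$
has $\nu(S)\ge1/2$. Condition on such a value of $\Gamma|_U$.

*The second moment.* For $x\in S$, the event $\Psi(x)\in A_x$ says that the standard Gaussian vector $\Gamma\psi/\|\psi\|$ lies in a certain set. This set has volume at least $vC^{-\ell}$ and lies within distance $C\sqrt{\log N}$ of the origin. So the event has probability $\pi_x\ge vN^{-C_1}$.

For two standard Gaussian vectors with correlation $\gamma$, the ratio of the joint density to the product density at $(y,y')$ is at most
$$(1-\gamma^2)^{-\ell/2}\exp\frac{|\gamma|\,\|y\|\,\|y'\|}{1-\gamma^2}.$$
For $x,x'\in S$ we have $|\gamma|\le16|\chi|$. After enlarging $C_1$, the joint probability of the two events is at most $\pi_x\pi_{x'}N^{C_1|\chi|}$ when $|\chi|\le1/32$. It is always at most $\pi_x\pi_{x'}N^{C_1}/v$. The constant $C_1$ does not depend on $C_2$.

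The variable $X=\nu(S)^{-1}\int_S\pi_x^{-1}\mathbf 1\{\Psi(x)\in A_x\}\,d\nu$ has mean one. By (16), the inequality $e^s-1\le se^s$, and Cauchy–Schwarz,
$$\begin{aligned}\operatorname{Var}X&\le4\,\mathbb E(N^{C_1|\chi|}-1)+4N^{C_1}v^{-1}\Pr\{|\chi|>1/32\}\\&\le CN^{-1/4}(\log N)\,e^{C(\log N)^2/T}+8N^{C_1}v^{-1}e^{-cT}.\end{aligned}$$
For large $C_2$, this is at most $N^{-1/8}$. Hence $X\ge1/2$ with high probability, and then $\nu\{\Psi(x)\in A_x\}\ge vN^{-C_1}/4$. ■

*Theorem 2:* Under Assumptions 1 and 2, a critical point of the unconstrained game can be found with high probability in $N^{O(\log N)}$ rounds.

*Proof:* Let $H=(F_1,\dots,F_n)^T$, and let $\mathcal K$ be the set of the other $\ell=2k+1$ players. Repeat independent runs on $H$, and stop when an output satisfies (5) for the full system $F$. On the event (4), Lemma 1 shows that such an output finds a zero of $F$. It remains to show that, with high probability over the game, each run is accepted with probability at least $N^{-O(\log N)}$.

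By Theorem 1 and Markov's inequality, with high probability over $H$, a run succeeds with probability at least $1/2$. Fix such an $H$, and let $\mu$ be the law of $x^*$ given success. Put
$$\kappa=N^{-C_*-1},\qquad\delta=\kappa^2N^{-8}.$$
Apply Lemma 4 with $\Psi=\Phi_{\mathcal K}$, taking $A_x$ to be the ball of radius $\delta$ around $-\omega x_{\mathcal K}$. Its volume is $v=N^{-O(\log N)}$. With high probability,
$$\nu\{\|F_{\mathcal K}(x)\|\le\delta\}\ge vN^{-C_*}. \tag{17}$$

We next discard the ill-conditioned points. For fixed $x$ and $i\in\mathcal K$, the covariance of $\nabla F_i(x)$ given $F_i(x)$ is
$$\theta^{2d-2}I-d^{-1}\theta^{2d-4}xx^T\succeq I.$$
Let $S_x$ be the $\ell\times\ell$ restriction of $DF_{\mathcal K}(x)$ to $\ker DH(x)$. If $\sigma_{\min}(S_x)\le\kappa$, some row of $S_x$ is within $\sqrt\ell\,\kappa$ of the span of the others. Given $F_{\mathcal K}(x)$, this has probability at most $\ell^{3/2}\kappa$. The density of $F_{\mathcal K}(x)$ is at most one, so
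$$\mathbb E\,\nu\{\|F_{\mathcal K}(x)\|\le\delta,\ \sigma_{\min}(S_x)\le\kappa\}\le v\ell^{3/2}\kappa.$$
By Markov's inequality, with high probability at least half of the mass guaranteed by (17) has $\sigma_{\min}(S_x)>\kappa$.

At such a point, $DF(x)$ is block triangular with respect to $(\ker DH)^\perp\oplus\ker DH$. The inverses of its diagonal blocks have norms at most $N^2$ and $1/\kappa$. By (4), its off-diagonal block has norm at most $N$. Therefore
$$\sigma_{\min}(DF(x))\ge\kappa/(3N^3),\qquad\|F(x)\|\le\delta.$$
These bounds imply (5), both at $x$ and at the computed output, which is within $4^{-N}$ of $x$. Since $\nu\le(N/v)^{C_*}\mu$, the acceptance probability is at least $N^{-O(\log N)}$. ■

*Remark 2:* For $\omega=0$, Theorem 2 finds a real zero of a square Kostlan–Shub–Smale system. The input has $\mathsf S=N\binom{N+d}{d}$ coefficients, and a round costs $\mathsf S^{O(1)}$ operations. If $d\ge\log N$, then $\mathsf S\ge(N/\log N)^{\lfloor\log N\rfloor}$, so the whole computation costs $\mathsf S^{O(1)}$. This answers the randomized, high-probability form of Smale's real problem for all equal degrees $d\ge\log N$.

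*Theorem 3:* Under Assumptions 1 and 2, a critical point of game (1) can be found with high probability in $N^{O(1)}$ rounds.

*Proof:* Let $H=(F_1,\dots,F_{n-1},g)^T$, and let $\mathcal K$ be the set of the other $\ell=2k+2$ players. A zero of $H$ is a critical point if
$$F_i(x)\,\partial_ig(x)<0\quad\text{for all }i\in\mathcal K. \tag{18}$$
Indeed, take $\lambda_i=-F_i/\partial_ig$ for $i\in\mathcal K$, and $\lambda_i=0$ otherwise.

In each run, draw $Z$ uniformly among the $k$-dimensional subspaces of the coordinate space $\mathbb R^{\mathcal K}$. At the end of stage 2, $\theta^{1-d}\nabla g|_Z$ is standard Gaussian. Stage 3 changes $\nabla g$ by $o(1)$, so $\|\nabla_{\mathcal K}g(x^*)\|\ge1$ with high probability.

The law of $H$ and the rules of a run are invariant under rotations of the variables in $\mathbb R^{\mathcal K}$. The direction of $\nabla_{\mathcal K}g(x^*)$ is therefore uniform. Thus, with high probability, the run is successful and $|\partial_ig(x^*)|\ge1/N$ for all $i\in\mathcal K$. With high probability over $H$, this event has conditional probability at least $1/2$. Use it to define $\mu$.

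Apply Lemma 4 with $\Psi=\Phi_{\mathcal K}$ and the unit cubes
$$A_x=\{y:\ -(y_i+\omega x_i)\operatorname{sign}\partial_ig(x)\in[1,2]\text{ for all }i\in\mathcal K\}.$$
Here $v=1$. With high probability over the game, each run has probability at least $N^{-O(1)}$ of finding a zero that satisfies (18), with $|F_i|\ge1$ and $|\partial_ig|\ge1/N$ on $\mathcal K$.

Accept an output if it satisfies (18) with half these margins. Its error is at most $4^{-N}$, so by (4) the signs at the exact zero are correct. Polynomially many runs suffice. ■

To obtain second-order conditions, let $\mathcal I$ contain all players in Theorem 2, and the players outside $\mathcal K$ in Theorem 3. Draw a uniformly random orthogonal map $O$ of $\mathbb R^{\mathcal I}$, extended by the identity. Apply the method to $\hat F(y)=O^TF(Oy)$ and $\hat g(y)=g(Oy)$, and return $x=Oy$.

*Theorem 4:* There is an absolute constant $B_0$ with the following property. Under Assumptions 1 and 2, if $\omega>B_0\sqrt{\log N}$, then the rotated methods of Theorems 2 and 3 find strict local equilibria with high probability, within the same numbers of rounds.

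*Proof:* The pair $(\hat F,\hat g)$ has the law of $(F,g)$ and is independent of $O$. The rotation preserves the conditions $F_{\mathcal I}=0$, $g=0$, and (18). Hence the point found is critical.

Let $Y$ be the $\mathcal I\times\mathcal I$ block of $D\hat F(y)-\omega I$. For $i\in\mathcal I$,
$$\partial_i^2f_i(x)=\omega+o_i^TYo_i,$$
where $o_i$ is a uniform unit vector independent of $Y$. By (4), $\|Y\|\le C\sqrt N$. Concentration on the sphere shows that, with high probability, every $o_i^TYo_i$ is within $C\sqrt{\log N}$ of $\operatorname{tr}Y/|\mathcal I|$.

As a function of $y$ on the ball of radius $\varrho$, $\operatorname{tr}Y$ is a centered Gaussian field of variance at most $CN$. On the event (4), it is $CN^{3/2}$-Lipschitz. A union bound over an $N^{-1/2}$-net gives $|\operatorname{tr}Y|\le CN\sqrt{\log N}$ throughout the ball, with high probability.

All these constants are absolute, because $\varrho$ is. For large $B_0$, every $i\in\mathcal I$ therefore has $\partial_if_i=0$ and $\partial_i^2f_i>0$. For the remaining players in game (1), $g=0$ and (18) show that every small feasible deviation strictly increases the cost. ■

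**An example:** Take $d=2$ and $\omega=0$, so that the costs are cubic and
$$F(x)=W^{(0)}+W^{(1)}x+\tfrac12W^{(2)}(x,x).$$
The system has $2^N$ complex zeros, of which only $2^{N/2}$ are real on average [7]. A uniformly sampled complex zero is thus a critical point of the unconstrained game with probability $2^{-N/2}$. Theorem 2 finds one in time $N^{O(\log N)}$.

The role of the timescales is explicit here. Suppose that $K$ orthogonal displacements of length $t/\sqrt K$ are made in the successive kernels of $DH|_E$. They perturb each entry of the restricted Jacobian with standard deviation $t/\sqrt2$, but each residual only with standard deviation $t^2/(2\sqrt K)$. The factor $\sqrt K$ allows the fast layer to refresh the Jacobian at every scale without undoing the progress of the slow layer.

**Conclusion:** For Gaussian polynomial games with scalar actions and a common degree, a multi-timescale SQP method finds exact critical points with high probability. It takes quasi-polynomially many rounds without constraints, and polynomially many with one shared Gaussian inequality constraint. In the latter case the multipliers differ between players. The players exchange derivatives as well as actions, and the constants are far too large for direct practical use. Polynomial time for unconstrained games of bounded degree is not proven here.
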